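# The Cost of Learning the Transform in Tensor SVD: Worst-Case Error of Third-Order Multi-Objective Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a known transform, completion based on the tensor singular value decomposition (t-SVD) recovers incoherent tensors of low tubal rank exactly. To treat non-smooth data, Zheng et al. learn the transform by minimizing the tensor nuclear norm, along one mode (TC-SL) or along all modes in a multi-objective model (MOTC). We determine how much of the guarantee survives for $n\times n\times n$ tensors and real orthogonal transforms. For every rank $r$ and sampling rate $C_0r/n\le p\le 1-\delta$, we construct a bounded incoherent tensor of tubal rank $r$ on which, with high probability, every global minimizer of TC-SL and every Pareto optimal point of MOTC has mean squared error at least $c\sqrt{r/(pn)}$. The constants depend only on $\delta$. This rate is sharp when the entry bound is imposed as a constraint and $pn\ge\log n$. Under the same constraint, the unrelaxed rank model has error $O(r\log n/(pn))$. For $n$ a power of two, we also construct an incoherent tensor of tubal rank one that neither TC-SL nor MOTC recovers if even one entry is missing.

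## 1 Introduction

A t-SVD method applies a transform along one mode of a tensor and minimizes the sum of the nuclear norms of the resulting slices. If the transform is given and the slices are incoherent of rank $r$, then $O(rn^2\log^2n)$ random entries suffice for exact recovery [3, 4].

For disordered images or rapidly changing videos, a good transform is not known in advance. Kong, Lu and Lin [2] therefore minimized the tensor nuclear norm over orthogonal transforms as well. Newman and Keegan [5] learned transforms for other objectives. Zheng et al. [1] proposed the learnable model TC-SL and its multi-objective extension MOTC, and remarked that the existing recovery theorems apply once the learned transform is given. That step needs the true tensor to have low tubal rank *under the learned transform*. This leaves two questions: (i) what can be guaranteed if the tubal rank is only known to be low under some transform, and (ii) can several objectives improve the guarantee?

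The closest earlier lower bounds are those of Oymak et al. [6] and Mu et al. [7]. They show that combining several fixed convex norms can be little better than using the best one. Their arguments rely on convexity, which the learnable norms lack. In dictionary learning, Wang, Wu and Yu [8] give an example in which the true orthogonal basis is not a global minimizer of the $\ell_1$ objective. Our constructions start from a similar effect and quantify its consequences for completion. We know of no earlier error lower bound for TC-SL or MOTC.

We obtain three results for third-order tensors and real orthogonal transforms.

- **A lower bound for the whole Pareto front.** For $C_0r/n\le p\le1-\delta$, every solution of either model can have error of order at least $\sqrt{r/(pn)}$ on a bounded incoherent tensor of tubal rank $r$ (Theorem 1).
- **Failure with one missing entry.** For $n$ a power of two, exact recovery by these models can require all $n^3$ entries, even at tubal rank one (Theorem 2).
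- **A matching upper bound.** With an entrywise constraint and $pn\ge\log n$, TC-SL attains the rate of Theorem 1. Thus the extra objectives improve the worst case by at most a constant factor. The unrelaxed model is quadratically better, up to a logarithm (Theorem 3).

The proofs are in the supplementary material at the end of the paper.

**Table 1.** Notations.

| Notation | Description |
|---|---|
| $\mathcal X^{(s)}[u]$ | the $n\times n$ slice obtained by contracting mode $s$ of $\mathcal X$ with $u\in\mathbb R^n$ |
| $\times_s$, $\circ$ | mode-$s$ product, entrywise product |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_*$ | Euclidean or spectral norm, nuclear norm |
| $\lVert\cdot\rVert_F$, $\lVert\cdot\rVert_\infty$ | Frobenius norm, largest absolute entry |
| $v_S$ | $v$ with the coordinates outside $S$ set to zero |
| $\Psi_\Omega$ | the operator that sets the entries outside $\Omega$ to zero |

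## 2 Tensor Completion with Learnable Tensor Nuclear Norms

### 2.1 Tensor Completion Problem

We observe $\mathcal M\in\mathbb R^{n\times n\times n}$ on a set $\Omega$. Except in Theorem 2, each position belongs to $\Omega$ independently with probability $p$. A tensor $\mathcal X$ is *feasible* if $\Psi_\Omega(\mathcal X)=\Psi_\Omega(\mathcal M)$. Its error is
$$\operatorname{MSE}(\mathcal X)=n^{-3}\|\mathcal X-\mathcal M\|_F^2 .$$
In the *box-constrained* version of a model, feasibility also requires $\|\mathcal X\|_\infty\le1$.

Let $Q$ be orthogonal with rows $q_l$. The *tubal rank of $\mathcal M$ under $Q$* is $r=\max_l\operatorname{rank}\mathcal M^{(3)}[q_l]$. We call $\mathcal M$ *$\mu$-incoherent under $Q$* if the projectors onto the row and column spaces of all these slices have diagonal entries at most $\mu r/n$.

### 2.2 The Single-Objective and Multi-Objective Models

For a real orthogonal $U$ with rows $u_l$, put
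$$f_s(\mathcal X;U)=\sum_{l=1}^n\|\mathcal X^{(s)}[u_l]\|_*,\qquad f_s(\mathcal X)=\min_Uf_s(\mathcal X;U).$$
For third-order tensors, TC-SL minimizes $f_3$ over the feasible set, and MOTC seeks the Pareto optimal points of $(f_1,f_2,f_3)$. A fixed real orthogonal transform, such as the DCT, is absorbed into $U$.

Each $f_s$ is invariant under orthogonal mode products. Since $\sum_l\|\mathcal X^{(s)}[u_l]\|_F^2=\|\mathcal X\|_F^2$, we also have
$$f_s(\mathcal X;U)\le\sqrt{mn}\,\|\mathcal X\|_F\quad\text{if all slices }\mathcal X^{(s)}[u_l]\text{ have rank at most }m. \tag{1}$$

**Definition 1.** A feasible $\mathcal X$ is *undominated* if no feasible $\mathcal X'$ satisfies $f_s(\mathcal X')<f_s(\mathcal X)$ for all $s\in\{1,2,3\}$.

This class contains the Pareto optimal points of MOTC and the minimizers of TC-SL. It also contains the minimizers of every nonzero nonnegative combination of the $f_s$, even when the weights depend on $\mathcal M$ and $\Omega$.

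## 3 Limits of the Learnable Models

### 3.1 A Lower Bound for the Whole Pareto Front

**Theorem 1.** *For each $\delta\in(0,1/2]$ there are $c,C_0,\mu>0$ with the following property. Let $n,r\ge1$ be integers and let $C_0r/n\le p\le1-\delta$. There is a tensor $\mathcal M$ with $\|\mathcal M\|_\infty\le1$, of tubal rank $r$ and $\mu$-incoherent under the identity, such that with probability at least $1-2e^{-cn}$ every undominated $\mathcal X$ satisfies*
$$\operatorname{MSE}(\mathcal X)\ge c\sqrt{\frac r{pn}} . \tag{2}$$
*This holds with or without the box constraint.*

The known transform recovers this tensor exactly, with probability $1-O(1/n)$, once $pn\ge C\mu r\log^2n$. Indeed, by [9, Theorem 1], nuclear norm minimization recovers each slice with probability at least $1-c_1(2n)^{-c_2}$ when $p\ge c_0\mu r\log^2(2n)/n$, for absolute constants $c_0,c_1,c_2$. A constant multiple of this rate contains several independent such samples, which permits a union bound over the slices.

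The construction splits the columns of each frame into a wide block and a narrow block of width $d$. The wide block saves order $\sqrt r\,n^2$ in nuclear norm if the model adopts a wrong transform. Under transforms that obtain this saving, the narrow block has nearly flat singular values and costs about $dn^{3/2}$. Replacing its missing entries by zeros lowers that cost to about $\sqrt p\,dn^{3/2}$. The two effects balance at $d\asymp\sqrt{rn/p}$, which gives error $d/n$.

The identity is not the only possible true transform.

**Corollary 1.** *Let $Q$ be any orthogonal matrix. Replace the tensor of Theorem 1 by $\mathcal M\times_3Q^T$, which has tubal rank $r$ and is $\mu$-incoherent under $Q$, and impose no box constraint. With probability at least $1-2e^{-cn}$, (2) holds for every minimizer of TC-SL. If $\delta=1/10$ and $p\le1/2$, it holds for every undominated point.*

### 3.2 Failure with a Single Missing Entry

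**Theorem 2.** *Let $n\ge2$ be a power of two and let $Q$ be orthogonal. There are a tensor $\mathcal M$, of tubal rank one and $2$-incoherent under $Q$, and an open neighborhood $\mathbb U$ of $\mathcal M$ with the following properties.*

*(i) For each $s$, all slices of $\mathcal M$ have rank $n$ under every transform attaining $f_s(\mathcal M)$.*

*(ii) For every $\mathcal X\in\mathbb U$ and every position, there are arbitrarily small changes of that one entry that strictly decrease $f_1$, $f_2$ and $f_3$ simultaneously.*

Thus, if any entry is missing, no true tensor in $\mathbb U$ is even a local minimizer of TC-SL or locally Pareto optimal for MOTC. Part (i) shows why the fixed-transform theorems do not apply.

### 3.3 Sharpness Analysis

Let $\operatorname{clip}$ truncate each entry to $[-1,1]$. The *rank model* of [1] minimizes the tubal rank over feasible tensors and orthogonal transforms.

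**Theorem 3.** *Let $1\le r\le n$ and $n\ge2$. Suppose that $\|\mathcal M\|_\infty\le1$ and that $\mathcal M$ has tubal rank at most $r$ under some orthogonal transform.*

*(i) If $pn\ge\log n$, then for an absolute constant $C$,*
$$\mathbb E\sup\{\operatorname{MSE}(\operatorname{clip}\mathcal X):\ \mathcal X\text{ feasible},\ f_3(\mathcal X)\le f_3(\mathcal M)\}\le C\sqrt{\frac r{pn}} .$$

*(ii) With probability at least $1-e^{-rn^2}$, every solution of the box-constrained rank model has error at most $16r\log(2en/r)/(pn)$.*

Both parts use established methods. Part (i) combines the Rademacher argument of [10, 11] with a tensor norm bound of Zhou and Zhu [12]. Part (ii) adapts the counting argument of [14].

Among the minimizers of $f_3$, one that minimizes $f_1+f_2$ is Pareto optimal. Theorems 1 and 3 therefore give the following.

**Corollary 2.** *Let $\max(C_0r,\log n)\le pn\le(1-\delta)n$. Over the tensors of Theorem 3, the worst-case expected error of box-constrained TC-SL is $\Theta_\delta(\sqrt{r/(pn)})$. The same holds for box-constrained MOTC when an oracle that knows $\mathcal M$ selects from the Pareto front.*

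For example, take $r=1$, $p=0.99$ and the tensor of Theorem 1. With the box constraint, the learnable norm gives error of order $n^{-1/2}$ and the learnable rank gives $O(\log n/n)$. The known transform gives zero error with high probability.

## 4 Conclusions

Low tubal rank and incoherence do not imply exact recovery by TC-SL or MOTC. In the setting of Corollary 2, the best possible guarantee is of order $\sqrt{r/(pn)}$. The slow rate comes from selecting the transform by the nuclear norm, and it persists under global optimization and any weighting of the modes.

These are worst-case results with unoptimized constants, so they do not conflict with the experiments in [1]. They do not cover complex transforms, higher orders, or averages of Pareto optimal points, which the heuristic solver of [1] forms in its last step. Our upper bound requires clipping or the box constraint.

## Supplementary Material

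### A Proof of Theorem 1 and Corollary 1

We use standard covering bounds and concentration on the sphere [16]. We also use Gaussian concentration: an $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by $a$ in a given direction with probability at most $e^{-a^2/(2L^2)}$.

#### A.1 Parameters

Put $\gamma=\sqrt{2/\pi}$ and $\varepsilon=\delta/100$. Fix $\beta\in(0,1)$ with $(9e/\beta)^{2\beta}\le e^{\varepsilon^2/16}$, and set
$$t=\min\Big(\frac\beta8,\frac{\varepsilon^2}4\Big),\quad \theta=\frac{t\varepsilon^4\beta^2}{32},\quad \eta=\frac{\varepsilon\theta}8,\quad K=\frac4\eta,\quad d=\Big\lceil\frac\theta8\sqrt{\frac{rn}p}\Big\rceil .$$
For large $C_0$ we have $\frac\theta8\sqrt{rn}\le\sqrt p\,d\le\frac\theta4\sqrt{rn}$. Hence $d/n\le C_0^{-1/2}$, $r/d\le 8\theta^{-1}C_0^{-1/2}$, $d\ge\theta\sqrt n/8$ and $pd\ge1$. By increasing $C_0$, we may therefore assume that **$d/n$, $r/d$ and $(\log n)/d$ are below any threshold depending only on $\delta$**. We use this freely.

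Let $\lambda=\sqrt{n-d}\ge\sqrt{n/2}$ and $\alpha_i=1-\varepsilon i/n$ for $1\le i\le n$. Define
$$\Lambda=\sqrt n\,\lambda\sum_i\alpha_i,\qquad H=dn^{3/2},\qquad\kappa=\min(1,2\sqrt p).$$
The bounds on $\sqrt p\,d$ give
$$\eta\Lambda\le\eta\sqrt r\,n^2\le\varepsilon\kappa H,\qquad \theta\sqrt r\,\lambda\ge\kappa d. \tag{3}$$

Partition $\{1,\dots,n\}$ into its residue classes $G_1,\dots,G_r$ modulo $r$. Their sizes lie in $[n/(2r),2n/r]$. Write $g(i)$ for the class of $i$.

Let $Z\in\mathbb R^{r\times(n-d)}$ consist of $r$ rows of the orthogonal DCT matrix, multiplied by $\lambda$. Then $ZZ^T=\lambda^2I$ and $\|Z\|_\infty\le\sqrt2$. Put $\Xi_{ij}=\alpha_iZ_{g(i)j}$. Since the classes are disjoint,
$$\|\operatorname{diag}(v)\,\Xi\|_*=\lambda N(v),\qquad N(v):=\sum_g\|(\alpha\circ v)_{G_g}\| . \tag{4}$$

For a unit vector $v$, let $\bar\alpha(v)=\sum_i\alpha_iv_i^2$ and $\operatorname{Var}(v)=\sum_iv_i^2(\alpha_i-\bar\alpha(v))^2$. Then
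$$\|\alpha\circ v\|-\bar\alpha(v)=\frac{\operatorname{Var}(v)}{\|\alpha\circ v\|+\bar\alpha(v)}\ge\frac{\operatorname{Var}(v)}2 . \tag{5}$$

#### A.2 Three Ingredients

**Lemma 1.** *If $\|v\|=1$ and $N(v)\le\bar\alpha(v)+\theta\sqrt r$, then $\|v_{S^c}\|\le\varepsilon$ for some set $S$ with $|S|\le\beta n$.*

*Proof.* First suppose $r\ge t^{-2}$. Then $\sum_g\|v_{G_g}\|\le2N(v)\le4t\sqrt r$. Let $S$ be the union of the classes with $\|v_{G_g}\|>r^{-1/2}$. There are at most $4tr$ of them, so $|S|\le8tn\le\beta n$. Also $\|v_{S^c}\|^2\le r^{-1/2}\cdot4t\sqrt r\le\varepsilon^2$.

Now suppose $r<t^{-2}$. Since $N(v)\ge\|\alpha\circ v\|$, (5) gives $\operatorname{Var}(v)\le2\theta/t=\varepsilon^4\beta^2/16$. The set $S=\{i:|\alpha_i-\bar\alpha(v)|\le\varepsilon\beta/4\}$ has at most $\beta n/2+1\le\beta n$ elements. Chebyshev's inequality gives $\|v_{S^c}\|^2\le\varepsilon^2$. ∎

**Lemma 2.** *There are $n\times n$ matrices $O$ and $F$, with $O$ orthogonal, such that:*

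*(a) every submatrix of $O$ with at most $\beta n$ rows and at most $\beta n$ columns has norm at most $\varepsilon$;*

*(b) $1/K\le|F_{ik}|\le K$, and every row and column of $F-\sqrt n\,O$ has norm at most $\eta\sqrt n$.*

*Proof.* Take $O$ Haar distributed. For fixed unit vectors $x,y$, we have $\mathbb P(|x^TOy|>\varepsilon/2)\le2e^{-\varepsilon^2n/8}$. Taking a $1/4$-net on each support of size $\lfloor\beta n\rfloor$ gives at most $(9e/\beta)^{2\beta n}$ pairs. So (a) fails with probability at most $2e^{-\varepsilon^2n/16}$.

Obtain $F$ from $\sqrt n\,O$ by moving each modulus to the nearest point of $[1/K,K]$. The squared change of an entry $x$ is at most $(1+x^4)/K^2$, and $\mathbb Ex^4\le3$. The norm of the change in a row or column thus has mean at most $2\sqrt n/K=\eta\sqrt n/2$. This norm is the distance to a fixed set, so it is $1$-Lipschitz on the sphere of radius $\sqrt n$. Hence (b) fails with probability at most $4ne^{-c'\eta^2n}$, for an absolute $c'>0$. ∎

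Fix $O$ and $F$. The matrix space $\mathbb S=\{\operatorname{diag}(\Xi x)F:x\in\mathbb R^{n-d}\}$ has dimension at most $r$.

**Lemma 3.** *There is a matrix $b\in\mathbb R^{d\times n}$, with entrywise truncation $\tilde b$ to $[-K,K]$, such that:*

*(a) its columns have norm at most $(1+\varepsilon)\sqrt d$, and*
$$\|b\|\le2\sqrt n,\qquad \sum_{j,k}|b_{jk}|\le(\gamma+\varepsilon)dn,\qquad\|b-\tilde b\|_F\le\varepsilon\sqrt{dn};$$

*(b) $\|b\operatorname{diag}(w)\|_*\ge(\|w\|^2-6\varepsilon)d$ whenever $\|w\|\le1$ and $\|w\|_\infty^2\le1/(\beta n)$;*

*(c) $\|S+\sqrt n\,O\operatorname{diag}(b^Ty)\|_*\ge(\gamma-4\varepsilon)n^{3/2}\|y\|$ for all $S\in\mathbb S$ and $y\in\mathbb R^d$.*

*Proof.* Take independent standard Gaussian entries. Part (a) holds with probability at least $3/4$ by concentration and the law of large numbers. Here we use $\mathbb E\|b\|\le\sqrt n+\sqrt d$ and $\mathbb E(b_{jk}-\tilde b_{jk})^2\le3/K^2<\varepsilon^2$.

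For (b), fix $w$ and put $\Sigma=b\operatorname{diag}(w)^2b^T$. Then
$$\mathbb E\operatorname{tr}\Sigma=d\|w\|^2,\qquad\mathbb E\operatorname{tr}\Sigma^2=d\|w\|^4+d(d+1)\sum_kw_k^4 .$$
The inequality $\sqrt x\ge(3x-x^2)/2$, valid for $x\ge0$, yields
$$\mathbb E\|b\operatorname{diag}(w)\|_*\ge d\|w\|^2-d^2/(\beta n)\ge(\|w\|^2-\varepsilon)d .$$
This norm is $\sqrt{d/(\beta n)}$-Lipschitz in $b$, so it falls $\varepsilon d$ below its mean with probability at most $e^{-\varepsilon^2\beta dn/2}$. The admissible vectors $w$ have an $\varepsilon$-net of size at most $(3/\varepsilon)^n$. Since $d$ is large, a union bound over this net fails with probability at most $1/4$. On (a), passing from the net to any admissible $w$ changes the norm by at most $2\varepsilon d$ and $\|w\|^2$ by at most $2\varepsilon$. This gives (b).

For (c), assume $\|y\|=1$ and put $Y=\sqrt n\,O\operatorname{diag}(b^Ty)$. On (a),
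$$\|Y\|_*=\sqrt n\,\|b^Ty\|_1\le2n^{3/2}\|y\|, \tag{6}$$
so only $\|S\|_*\le3n^{3/2}$ needs to be considered. For fixed $S$ and $y$, the symmetry of the law of $Y$ gives
$$\mathbb E\|S+Y\|_*=\tfrac12\mathbb E\big(\|Y+S\|_*+\|Y-S\|_*\big)\ge\mathbb E\|Y\|_*=\gamma n^{3/2}.$$
The function $\|S+Y\|_*$ is $n$-Lipschitz in $b$, so it falls $\varepsilon n^{3/2}$ below its mean with probability at most $e^{-\varepsilon^2n/2}$. Take an $\varepsilon$-net for $y$ and an $\varepsilon n^{3/2}$-net in nuclear norm for $S$. There are at most $(3/\varepsilon)^d(9/\varepsilon)^r$ pairs, so the union bound fails with probability at most $1/4$. By (6), leaving the nets costs at most $3\varepsilon n^{3/2}$. ∎

#### A.3 The Tensor

Split mode 2 into a *wide block* of $n-d$ indices and a *narrow block* of $d$ indices, each numbered from 1. Write $\mathcal X=\mathcal X_A+\mathcal X_B$ for the parts of a tensor supported on these blocks. Define
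$$(\mathcal M_A)_{ijk}=F_{ik}\Xi_{ij},\qquad(\mathcal M_B)_{ijk}=\alpha_iF_{ik}\tilde b_{jk}.$$
Then $\|\mathcal M\|_\infty\le K^2$. We divide by $K^2$ at the end.

The $k$-th frontal slice equals $LR$, where
$$L_{ig}=\alpha_iF_{ik}\mathbf 1\{g(i)=g\},\qquad R=[\,Z,\ \mathbf 1_r\tilde b_{:k}^T\,].$$
The columns of $L$ have disjoint supports and squared norms at least $n/(8K^2r)$. Its rows have squared norms at most $K^2$. Also $RR^T\succeq\lambda^2I$, and the columns of $R$ have squared norms at most $K^2r$. So every frontal slice has rank $r$, and $\mathcal M$ is $8K^4$-incoherent under the identity.

We compare the two blocks with
$$\mathcal A_{ijk}=\sqrt n\,O_{ik}\Xi_{ij},\qquad\mathcal B_{ijk}=\sqrt n\,O_{ik}b_{jk}.$$
Lemmas 2(b) and 3(a) give
$$\|\mathcal M_A-\mathcal A\|_F\le\eta n^{3/2},\qquad\|\mathcal M_B-\mathcal B\|_F\le4\varepsilon n\sqrt d . \tag{7}$$
For the second bound, note that $\|\alpha\circ F_{:k}-\sqrt n\,O_{:k}\|\le2\varepsilon\sqrt n$. The difference is therefore at most $2\varepsilon\sqrt n\|\tilde b\|_F+\sqrt n\|b-\tilde b\|_F$.

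#### A.4 Every Tensor Near $\mathcal M$ Has Large Objectives

**Lemma 4.** *If $\|\mathcal X-\mathcal M\|_F\le\varepsilon n\sqrt d$, then*
$$f_1(\mathcal X),\,f_3(\mathcal X)\ge\Lambda+(1-15\varepsilon)\kappa H,\qquad f_2(\mathcal X)\ge\Lambda+(\gamma-12\varepsilon)H .$$

*Proof.* We omit the superscript $(s)$ on slices.

**Modes 1 and 3.** Put $\mathcal E_A=\mathcal X_A-\mathcal A$ and $\mathcal E_B=\mathcal X_B-\mathcal B$. By (7), $\|\mathcal E_A\|_F\le2\eta n^{3/2}$ and $\|\mathcal E_B\|_F\le5\varepsilon n\sqrt d$.

Let $u$ be a unit vector. Put $v=Ou$ if $s=3$ and $v=u$ if $s=1$, and let $w=O^Tv$. Let mode 2 index the columns of each slice, and omit zero blocks. For $s=3$,
$$\mathcal A[u]=\sqrt n\operatorname{diag}(v)\,\Xi,\qquad\mathcal B[u]=\sqrt n\,O\operatorname{diag}(w)b^T. \tag{8}$$
For $s=1$, both matrices are multiplied on the left by $O^T$.

Let $P$ be the projector onto the column space of $\mathcal A[u]$. Its rank is at most $r$. Passing to diagonal blocks does not increase the nuclear norm, so
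$$\|\mathcal X[u]\|_*\ge\|P\mathcal X_A[u]\|_*+\|(I-P)\mathcal X_B[u]\|_* .$$
By (4), the first term is at least $\sqrt n\lambda N(v)-\sqrt r\|\mathcal E_A[u]\|_F$. We claim that
$$\|\mathcal X[u]\|_*\ge\sqrt n\lambda\,\bar\alpha(v)+(1-8\varepsilon)\kappa d\sqrt n-\sqrt r\|\mathcal E_A[u]\|_F-\kappa\sqrt d\|\mathcal E_B[u]\|_F . \tag{9}$$
If $N(v)>\bar\alpha(v)+\theta\sqrt r$, this follows from the first term and (3).

Otherwise, let $T=\{k:w_k^2>1/(\beta n)\}$, so that $|T|\le\beta n$. Lemmas 1 and 2(a) give $\|w_T\|\le2\varepsilon$. By Lemma 3(b),
$$\|\mathcal B[u]\|_*\ge\sqrt n\,\|b\operatorname{diag}(w_{T^c})\|_*\ge(1-7\varepsilon)d\sqrt n .$$
Also $\|P\mathcal B[u]\|_*\le\sqrt r\|\mathcal B[u]\|_F\le2\sqrt{rdn}\le\varepsilon d\sqrt n$. Hence
$$\|(I-P)\mathcal X_B[u]\|_*\ge(1-8\varepsilon)d\sqrt n-\sqrt d\|\mathcal E_B[u]\|_F .$$
Multiplying this by $\kappa\le1$ and using $N(v)\ge\bar\alpha(v)$ proves (9).

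Sum (9) over any orthonormal basis. The vectors $v$ then also form an orthonormal basis, so the first terms sum to $\Lambda$. Cauchy–Schwarz and (3) give
$$f_s(\mathcal X)\ge\Lambda+(1-8\varepsilon)\kappa H-2\eta\sqrt r\,n^2-5\varepsilon\kappa H\ge\Lambda+(1-15\varepsilon)\kappa H .$$

**Mode 2.** Put $\mathcal E=\mathcal X-\mathcal M_A-\mathcal B$, so that $\|\mathcal E\|_F\le5\varepsilon n\sqrt d$. Split a unit vector as $u=(u_A,u_B)$ and set
$$x=Zu_A/\lambda,\qquad\xi=\|x\|\le1,\qquad\zeta=\|u_B\|\le1,\qquad h=\sqrt n\,\|\mathcal E[u]\|_F .$$
We have $\mathcal B[u]=\sqrt n\,O\operatorname{diag}(b^Tu_B)$ and $\mathcal M_A[u]=\operatorname{diag}(z)F\in\mathbb S$, where $z_i=\lambda\alpha_ix_{g(i)}$. The nuclear norm is at most the sum of the row norms. Applying this to $\operatorname{diag}(z)(F-\sqrt n\,O)$ gives
$$(1-\eta)\sqrt n\|z\|_1\le\|\mathcal M_A[u]\|_*\le(1+\eta)\sqrt n\|z\|_1 . \tag{10}$$

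From (6) and Lemma 3(c), respectively,
$$\|\mathcal X[u]\|_*\ge\|\mathcal M_A[u]\|_*-2n^{3/2}\zeta-h,\qquad\|\mathcal X[u]\|_*\ge(\gamma-4\varepsilon)n^{3/2}\zeta-h .$$
Combine these with weights $\xi$ and $(1-\xi)\zeta$, whose sum is at most 1. Using (10) and $\xi|x_g|\ge x_g^2$, we get
$$\|\mathcal X[u]\|_*\ge(1-\eta)\sqrt n\lambda\sum_i\alpha_ix_{g(i)}^2+(\gamma-4\varepsilon)n^{3/2}\zeta^2-3n^{3/2}\xi\zeta-(\xi+\zeta)h .$$
Over an orthonormal basis, each $x_g^2$ sums to 1, $\xi^2$ sums to $r$, and $\zeta^2$ sums to $d$. Therefore
$$f_2(\mathcal X)\ge(1-\eta)\Lambda+(\gamma-4\varepsilon)H-3\sqrt{r/d}\,H-5\varepsilon\big(1+\sqrt{r/d}\big)H .$$
The result follows from (3) and $\sqrt{r/d}\le\varepsilon/3$. ∎

#### A.5 A Feasible Tensor with Smaller Objectives

For $\mathcal Y$ supported on the narrow block, let
$$\Phi(\mathcal Y)=\sum_{j,k}\|\mathcal Y_{:jk}\|\le\sqrt{dn}\,\|\mathcal Y\|_F .$$

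**Lemma 5.** *For such $\mathcal Y$ and $s\in\{1,3\}$,*
$$f_s(\mathcal M_A+\mathcal Y)\le\Lambda+\varepsilon\kappa H+\sqrt{dn}\,\|\mathcal Y\|_F,\qquad f_2(\mathcal M_A+\mathcal Y)\le\Lambda+\varepsilon H+\Phi(\mathcal Y).$$

*Proof.* For $s\in\{1,3\}$, choose the basis for which $v$ in (8) runs through the coordinate vectors. Then $\mathcal A$ contributes exactly $\Lambda$. The slices of $\mathcal M_A-\mathcal A$ have rank at most $r$, and those of $\mathcal Y$ have rank at most $d$. Apply (1), (7) and (3).

For $s=2$, extend the rows of $Z/\lambda$ to an orthonormal basis of the wide block, and use coordinate vectors on the narrow block. By (10), the wide block contributes at most $(1+\eta)\Lambda$. The narrow block contributes at most $\Phi(\mathcal Y)$. ∎

*Proof of Theorem 1.* Put $p'=(1+\delta/2)p$. Checking the cases $\kappa=1$ and $\kappa=2\sqrt p$ shows that $\sqrt{p'}\le(1-\delta/4)\kappa$. For weights in $[0,w_{\max}]$ with sum at most $W$, the Chernoff bound gives
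$$\mathbb P\Big(\sum_{(i,j,k)\in\Omega}w_{ijk}>p'W\Big)\le\exp\Big(-\frac{\delta^2pW}{12w_{\max}}\Big). \tag{11}$$

We apply this twice on the narrow block. The bounds $W$ come from (7) and Lemma 3(a).

- For the weights $\mathcal M_{ijk}^2$, take $W=(1+5\varepsilon)^2n^2d$ and $w_{\max}=K^4$.
- The weights $\mathcal M_{ijk}^2/\|\mathcal M_{:jk}\|$, with $0/0=0$, sum to $\Phi(\mathcal M_B)$. Take $W=(\gamma+5\varepsilon)H$ and $w_{\max}=K^2$.

Let $\mathcal Y=\Psi_\Omega(\mathcal M_B)$. By Cauchy–Schwarz,
$$\Phi(\mathcal Y)^2\le\Phi(\mathcal M_B)\sum_{j,k}\frac{\|\mathcal Y_{:jk}\|^2}{\|\mathcal M_{:jk}\|}.$$
Since $pd\ge1$, with probability at least $1-2e^{-cn}$ we have both
$$\sqrt{dn}\,\|\mathcal Y\|_F\le\sqrt{p'}(1+5\varepsilon)H,\qquad\Phi(\mathcal Y)\le\sqrt{p'}(\gamma+5\varepsilon)H . \tag{12}$$

The choice $\varepsilon=\delta/100$ ensures
$$\varepsilon+(1-\tfrac\delta4)(1+5\varepsilon)<1-15\varepsilon,\qquad\varepsilon+(1-\tfrac\delta4)(\gamma+5\varepsilon)<\gamma-12\varepsilon .$$
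By Lemmas 4 and 5, the feasible tensor $\mathcal M_A+\mathcal Y$ is strictly better in all three objectives than every tensor within distance $\varepsilon n\sqrt d$ of $\mathcal M$. After division by $K^2$, it also satisfies the box constraint. So every undominated point of the rescaled problem has error at least
$$\frac{\varepsilon^2d}{K^4n}\ge\frac{\varepsilon^2\theta}{8K^4}\sqrt{\frac r{pn}} .\qquad∎$$

*Proof of Corollary 1.* By orthogonal invariance, we may use the same comparison with $\mathcal Y=\Psi_\Omega(\mathcal M_B\times_3Q^T)\times_3Q$. This tensor is supported on the narrow block. The squared entries of $\mathcal M_B\times_3Q^T$ are at most $K^4n$, so (11) still gives the first bound of (12) with probability at least $1-e^{-cn}$. This suffices for $f_1$ and $f_3$.

For $f_2$, use $\Phi(\mathcal Y)\le\sqrt{dn}\|\mathcal Y\|_F$. If $\delta=1/10$ and $p\le1/2$, then $\varepsilon+\sqrt{p'}(1+5\varepsilon)<0.73<\gamma-12\varepsilon$. ∎

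### B Proof of Theorem 2

The parameters here are independent of Section A. Index coordinates by the group $\mathbb F_2^m$, where $n=2^m$. Choose distinct $\alpha_l\in[0.9,1]$ with minimum gap $\Delta$. Put $\nu=\Delta^2/(8n)$ and fix $0<\tau<\nu/4$. Let $\beta_0=1$, and let the other $\beta_j$ be $\tau,\tau^2,\dots,\tau^{n-1}$. Define
$$\mathcal T=\sum_{l,j}\alpha_l\beta_j\,e_l\otimes e_j\otimes e_{l+j},\qquad\mathcal G=\sum_{l,j}e_l\otimes e_j\otimes e_{l+j}.$$

**Lemma 6.** *For each $s$ and each unit vector $u$,*
$$\|\mathcal T^{(s)}[u]\|_*\ge\sum_ku_k^2\,\|\mathcal T^{(s)}[e_k]\|_*,$$
*with equality only if $u$ is a signed coordinate vector.*

*Proof.* **Modes 1 and 3.** Let mode 2 index the columns. Column $j$ of the slice is $\beta_jv_j$, where $v_j=\sum_i\omega_{ji}u_ie_{i+j}$. Here $\omega_{ji}=\alpha_i$ for $s=1$ and $\omega_{ji}=\alpha_{i+j}$ for $s=3$. In particular, $v_0=\alpha\circ u$ and $\|\mathcal T^{(s)}[e_i]\|_*=\sum_j\beta_j\omega_{ji}$.

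After changing the sign of $u$, assume $u_k=\|u\|_\infty$. Put $\rho=\sqrt{1-u_k^2}$. Let $R$ be the plane rotation taking $e_k$ to $v_0/\|v_0\|$. Its angle $\phi<\pi/2$ satisfies $\sin\phi\le2\rho$, and $R$ moves every vector by an angle at most $\phi$. We have $u_k\ge1-\rho^2$ and $\cos\phi\ge1-4\rho^2$. For $j\ne0$, it follows that
$$\langle Re_{k+j},v_j\rangle\ge\omega_{jk}u_k\cos\phi-\rho\sin\phi\ge\omega_{jk}-7\rho^2\ge\sum_iu_i^2\omega_{ji}-8\rho^2 .$$
For $j=0$, use (5) with the present $\alpha$. Since $\operatorname{Var}(u)\ge u_k^2\rho^2\Delta^2\ge8\nu\rho^2$,
$$\langle Re_k,v_0\rangle=\|\alpha\circ u\|\ge\sum_iu_i^2\alpha_i+4\nu\rho^2 .$$
Pair the slice with the orthogonal matrix whose $j$-th column is $Re_{k+j}$. As $\sum_{j\ne0}\beta_j\le2\tau$, the asserted inequality holds with surplus at least $(4\nu-16\tau)\rho^2$. This is positive unless $\rho=0$.

**Mode 2.** Every nonzero square matrix $Y$ with skew part $S=(Y-Y^T)/2$ satisfies
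$$\|Y\|_*^2\ge(\operatorname{tr}Y)^2+\tfrac12\|S\|_F^2 . \tag{13}$$
To see this, put $J=S/\|Y\|_*$. The matrix $e^J$ is orthogonal and $\|e^J-I-J\|\le\|J\|_F^2/2$. Hence
$$\|Y\|_*\ge\langle e^J,Y\rangle\ge\operatorname{tr}Y+\frac{\|S\|_F^2}{2\|Y\|_*}.$$
Apply this to $\pm Y$ and multiply by $\|Y\|_*\ge|\operatorname{tr}Y|$ to obtain (13).

Put $y=\beta\circ u$ and $\sigma=\sum_l\alpha_l\le n$. For any $j$, a column permutation turns $\mathcal T^{(2)}[u]$ into $Y_{lk}=\alpha_ly_{l+k+j}$. Its trace is $\sigma y_j$, and its skew part has entries $(\alpha_l-\alpha_k)y_{l+k+j}/2$. By (13), the number $\psi=\|\mathcal T^{(2)}[u]\|_*/\sigma$ satisfies
$$\psi^2\ge\beta_j^2u_j^2+\nu\sum_{i\ne j}\beta_i^2u_i^2 .$$

We must compare $\psi$ with $\bar\beta=\sum_i\beta_iu_i^2$. The inequality $\nu\beta_i^2+\bar\beta^2\le2\bar\beta\beta_i$ forces $\bar\beta/2\le\beta_i\le2\bar\beta/\nu$. Since $\tau<\nu/4$, it holds for at most one index. Let $j$ be that index if it exists, and arbitrary otherwise. Then
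$$\psi^2+\bar\beta^2\ge u_j^2(\beta_j^2+\bar\beta^2)+\sum_{i\ne j}u_i^2(\nu\beta_i^2+\bar\beta^2)\ge2\bar\beta^2 .$$
The last inequality is strict unless $u=\pm e_j$. ∎

*Proof of Theorem 2.* Summing Lemma 6 over a basis shows that the optimal transforms of $\mathcal T$, in each mode, are exactly the signed permutations. Under these, every slice is, up to sign, a permutation matrix with positive weights. Near an invertible matrix, the nuclear norm is continuously differentiable and its gradient is the polar factor. Hence the gradient of $f_s(\cdot\,;U)$ at $\mathcal T$ equals $\mathcal G$, for every $s$ and every optimal $U$.

Let $W_{kl}=(-1)^{k\cdot l}/\sqrt n$ be the Walsh matrix, with rows $w_k$. For orthogonal $V_1,V_2$, put
$$\mathcal M=\mathcal T\times_1V_1\times_2V_2\times_3(Q^TW),$$
and let $\mathcal G'$ be the corresponding image of $\mathcal G$. Then
$$\mathcal M^{(3)}[q_k]=\sqrt n\,V_1(\alpha\circ w_k)\,\big(V_2(\beta\circ w_k)\big)^T ,$$
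so $\mathcal M$ has tubal rank one under $Q$.

At $(V_1,V_2)=(I,W)$, the entries of $V_1(\alpha\circ w_k)$ have moduli in $[0.9,1]/\sqrt n$. Those of $V_2(\beta\circ w_k)$ lie in $[1-2\tau,1+2\tau]/n$. So $\mathcal M$ is $2$-incoherent for all pairs near $(I,W)$.

Each entry of $\mathcal G'$ is a nonzero bilinear form in one row of $V_1$ and one row of $V_2$. It is therefore nonzero for Haar-almost every pair. Fix a pair near $(I,W)$ for which $\mathcal G'$ has no zero entry. Part (i) follows from orthogonal invariance.

For (ii), suppose $\mathcal X_t\to\mathcal M$ and $U_t$ attains $f_s(\mathcal X_t)$. Every limit point of $U_t$ attains $f_s(\mathcal M)$. By compactness, the gradients of $f_s(\cdot\,;U_t)$ at $\mathcal X_t$ eventually exist and converge to $\mathcal G'$. Thus, in some neighborhood $\mathbb U$ of $\mathcal M$, all such gradients have the sign pattern of $\mathcal G'$.

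Take $\mathcal X\in\mathbb U$ with optimal transforms $U_1,U_2,U_3$. Obtain $\mathcal X'$ by moving any one entry against the sign of the corresponding entry of $\mathcal G'$. For all sufficiently small steps,
$$f_s(\mathcal X')\le f_s(\mathcal X';U_s)<f_s(\mathcal X;U_s)=f_s(\mathcal X),\qquad s=1,2,3.\qquad∎$$

### C Proof of Theorem 3

**Part (i).** Let $\|\mathcal W\|_{\rm inj}$ be the maximum of $\langle\mathcal W,x\otimes y\otimes z\rangle$ over unit vectors. We use the following case of [12, Theorem 2.2]. If an $n\times n\times n$ tensor $\mathcal W$ has independent Bernoulli entries with means at most $p$, and $pn\ge\log n$, then
$$\mathbb E\|\mathcal W-\mathbb E\mathcal W\|_{\rm inj}\le C\sqrt{pn}.$$
For $pn\ge\log^4n$, this was proved earlier in [13].

Expanding in slices gives $\langle\mathcal W,\mathcal X\rangle\le\|\mathcal W\|_{\rm inj}f_3(\mathcal X)$ for all $\mathcal W$ and $\mathcal X$. By (1), $f_3(\mathcal M)\le\sqrt r\,n^2$. Let $\mathbb K=\{\mathcal X:f_3(\mathcal X)\le\sqrt r\,n^2\}$.

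For a position $a$, let $\omega_a=\mathbf 1\{a\in\Omega\}$, and let the $\sigma_a$ be independent random signs. The function $\ell_a(x)=(\operatorname{clip}x-\mathcal M_a)^2$ is $4$-Lipschitz. A feasible $\mathcal X$ satisfies
$$pn^3\operatorname{MSE}(\operatorname{clip}\mathcal X)=\sum_a(p-\omega_a)\ell_a(\mathcal X_a).$$
Symmetrization and the contraction principle [16] give
$$\mathbb E\sup_{\mathbb K}\sum_a(p-\omega_a)\ell_a(\mathcal X_a)\le8\,\mathbb E\sup_{\mathbb K}\langle\sigma\circ\omega,\mathcal X\rangle\le8\sqrt r\,n^2\,\mathbb E\|\sigma\circ\omega\|_{\rm inj}.$$
The tensor $\sigma\circ\omega$ is a difference of two centered Bernoulli$(p/2)$ tensors, each with independent entries. Its expected injective norm is thus at most $2C\sqrt{pn}$. Dividing by $pn^3$ proves (i).

**Part (ii).** Every solution has tubal rank at most $r$ under some transform. The entries of $\mathcal X-\mathcal M$ are then given by $n^3$ fixed cubic polynomials in the slice factors and the transform. There are at most $D=3rn^2$ such variables.

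By [15, Theorem 1.1], polynomials in $D$ variables whose degrees sum to $m$ have at most $\binom{D+m}D$ zero patterns. So $\mathcal X-\mathcal M$ has at most $(2en/r)^{3rn^2}$ possible supports.

Feasibility requires the support to avoid $\Omega$. For a fixed support of size $k$, this has probability at most $e^{-pk}$. Hence, with probability at least $1-e^{-rn^2}$, every solution differs from $\mathcal M$ in at most $4rn^2\log(2en/r)/p$ entries. Each of these has squared error at most 4. ∎
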